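\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\NInf}{\overline{\mathbb{N}}}
\newcommand{\pone}{\mathcal{P}_1}
\newcommand{\ptwo}{\mathcal{P}_2}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\infv}{\boldsymbol{\infty}}
\newcommand{\leqC}{\leq_{\mathrm{C}}}
\newcommand{\leqL}{\leq_{\mathrm{L}}}
\newcommand{\Val}{\overline{\mathrm{Val}}}
\DeclareMathOperator{\Cost}{Cost}
\DeclareMathOperator{\Succ}{Succ}
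\DeclareMathOperator{\Ens}{Ensure}
\DeclareMathOperator{\Pareto}{Pareto}
\DeclareMathOperator{\nxt}{next}
\DeclareMathOperator{\upd}{update}

\title{Multi-weighted Reachability Games:\\ A Short Proof via Minimal Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider two-player turn-based reachability games on finite graphs whose
edges carry vectors of natural numbers. Brihaye and Goeminne proved that the
lexicographic upper value of such a game is computable in polynomial time, and
its Pareto frontier in exponential time (pseudo-polynomial time in fixed
dimension), together with optimal strategies. They also proved that deciding
whether a given cost vector can be ensured is in \textsc{PTime} for the
lexicographic order and \textsc{PSpace}-complete for the componentwise order.
We give a short proof of these results. The upper bounds and the strategies
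come from one observation: a player who always lowers his budget to a minimal
sufficient one, and heads for the target as fast as that budget allows, arrives
without visiting any vertex twice.

\medskip\noindent\textbf{Keywords:} games on graphs, multi-weighted
reachability, Pareto frontier, lexicographic order, optimal strategies
\end{abstract}

\section{Introduction}

\paragraph{Reachability Games on Graphs.}
A controller facing a hostile environment can be described by a game in which
two players, $\pone$ and $\ptwo$, push a token along the edges of a finite
graph. In a quantitative reachability game each edge has a nonnegative price,
and $\pone$ must bring the token to a target set as cheaply as he can. With a
single price per edge, the optimal cost is computable in polynomial time and
can be achieved without memory~\cite{LMO,KBB}.

\paragraph{Multi-weighted Reachability Games.}
When $d$ resources are consumed at once, prices become vectors in $\N^d$.
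Brihaye and Goeminne~\cite{BG} compare them either lexicographically, which
gives one best guarantee called the \emph{upper value}, or componentwise, which
gives a \emph{Pareto frontier} of best guarantees. Their main result, recalled
as Theorems~\ref{thm:values} and~\ref{thm:ce} below, computes these objects,
provides optimal strategies, and gives the complexity of the associated
decision problem. The purpose of this paper is to prove that result more
simply. Its application to permissive multi-strategies in~\cite{BG} is not
considered here.

\paragraph{Paper Organization.}
Section~\ref{sec:prelim} contains the definitions and the two theorems.
Section~\ref{sec:values} proves the first theorem and Section~\ref{sec:ce} the
second.

\paragraph{Contributions.}
We keep from~\cite{BG} the recurrence for the costs that can be ensured in $k$
moves. The analysis of this recurrence in~\cite{BG} has four parts:
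\emph{(i)} a procedure that removes cycles from strategy trees, to bound the
number of iterations;
\emph{(ii)} a labeling of strategy trees, with four invariants and several
auxiliary lemmas, to obtain optimal strategies;
\emph{(iii)} a second labeling, to obtain positional strategies for the
lexicographic order; and
\emph{(iv)} a symbolic calculus of upward closed sets~\cite{DR}, to bound the
running time.

We replace \emph{(i)}, \emph{(ii)} and \emph{(iii)} by
Proposition~\ref{prop:key}, whose proof takes a few lines and is the same for
both orders. It shows that a strategy which remembers only a minimal budget for
the current vertex is optimal and repeats no vertex before the target. This
bounds the number of iterations. It also gives positionality, because in a
total order a vertex has at most one minimal budget. We replace \emph{(iv)} by
a Boolean table. For $n$ vertices and weights at most $W$, this lowers the
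bound for computing the Pareto frontier from $O(d^4W^{4d}n^{4d+3})$ to
$O(dW^dn^{d+3})$ operations. The only outside results we use are K\"onig's
lemma and the \textsc{PSpace}-hardness of quantified Boolean formulas.

\paragraph{Related Work.}
The closest argument, and the only complete proof of the two theorems that we
know, is that of~\cite{BG}. The two quantities we track, a minimal ensured
value and the first iteration at which it appears, already occur
in~\cite[Appendix~A]{BG}. There they serve to analyze a strategy extracted from
the algorithm, after the algorithm has been proved to terminate. Here they
define the strategy, and termination is a consequence.

Decreasing a rank is the classical attractor strategy. Antichains of minimal
credits or of residual objectives are known to govern memory in multi-energy
games~\cite{CRR} and safety games~\cite{CFH}; see~\cite{CO} for a general
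theory. Tables indexed by budgets are standard dynamic programming;
see~\cite{PT} for pseudo-polynomial algorithms in the one-player case.
Dijkstra-style algorithms are available for totally ordered
costs~\cite{KBB,SMPH}. Value iteration on Pareto sets is also used
in~\cite{WRSL}, and a game in which Pareto-optimal play needs exponential
memory is given in~\cite{BGMR}.

We claim no new idea for the lower bound. As in~\cite{BG}, two inequalities
express one equality. We combine this with the textbook digit encoding for
\textsc{Subset-Sum}~\cite{Sip}, so as not to rely on the hardness of
\textsc{Quantified Subset-Sum}~\cite{Tra}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Two-Player Multi-weighted Reachability Games}

\paragraph{Games and Costs.}
A \emph{game} consists of a finite directed graph $(V,E)$, a partition
$V=V_1\cup V_2$ of the vertices between $\pone$ and $\ptwo$, a weight function
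$\w:E\to\N^d$ written in binary, and a target set $F\subseteq V$. The set
$\Succ(v)$ of successors of each vertex $v$ is nonempty. We write $n=|V|$ and
$\NInf=\N\cup\{\infty\}$, and we let $W$ be the largest coordinate of a weight,
or $1$ if all weights are zero.

A \emph{play} is an infinite path and a \emph{history} is a finite one. The
cost $\Cost(\rho)$ of a play $\rho$ is the sum of the weights of its edges up
to its first visit to $F$. If $\rho$ avoids $F$, its cost is
$\infv=(\infty,\dots,\infty)$.

\paragraph{Strategies.}
A \emph{strategy} of $\pone$ chooses, for each history ending in $V_1$, a
successor of its last vertex. A play or history is \emph{consistent} with the
strategy if it follows these choices. A strategy is \emph{positional} if its
choice depends on the last vertex only, and \emph{finite-memory} if a finite
automaton reading the history can produce it.

\paragraph{Partial Orders.}
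For $\x,\y\in(\Z\cup\{\infty\})^d$, we write $\x\leqC\y$ if $x_i\le y_i$ for
all $i$. We write $\x\leqL\y$ if $\x=\y$ or if $x_i<y_i$ at the first
coordinate where they differ. The symbol $\lesssim$ stands for either order.
Both have $\infv$ as greatest element, and both have the following properties.
\begin{itemize}
\item[(O1)] On $\Z^d$, $\x\lesssim\y$ implies $\x+\z\lesssim\y+\z$. Moreover
$\zero\lesssim\z$ for all $\z\in\N^d$.
\item[(O2)] There is no infinite strictly decreasing sequence in $\NInf^d$.
Hence every element of a subset of $\NInf^d$ lies above a minimal element of
that subset.
\item[(O3)] For $b\in\N$, every nonempty subset of $\{0,\dots,b\}^d$ has a
least upper bound, which lies in $\{0,\dots,b\}^d$. It is the coordinatewise
maximum for $\leqC$ and the largest element for $\leqL$.
\end{itemize}

\subsection{Studied Problems}

\subsubsection{Ensured Values}

A strategy \emph{ensures} $\x\in(\Z\cup\{\infty\})^d$ from $v$ if
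$\Cost(\rho)\lesssim\x$ for every play $\rho$ from $v$ consistent with it. Let
$\Ens(v)$ be the set of vectors of $\NInf^d$ that $\pone$ can ensure from $v$.
For $\leqL$, its least element is the \emph{upper value} $\Val(v)$. For
$\leqC$, its minimal elements form the \emph{Pareto frontier} $\Pareto(v)$.

Below, an \emph{operation} is a table access, or an addition, subtraction or
comparison of integers with $O(\log(nW))$ bits.

\begin{theorem}[{\cite{BG}}, with a sharper bound in Statement 2]
\label{thm:values}
The following hold for every game.
\begin{enumerate}
\item All upper values can be computed with $O(dn|E|)$ operations, hence in
polynomial time.
\item All Pareto frontiers can be computed with $O(dn|E|(nW)^d)$ operations,
hence in exponential time, and in pseudo-polynomial time when $d$ is fixed.
\item For $\leqL$, one can compute in polynomial time a positional strategy
that ensures $\Val(v)$ from every vertex $v$.
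\item For $\leqC$, given $v$ and $\x\in\Pareto(v)$, one can compute a
finite-memory strategy that ensures $\x$ from $v$, in time polynomial in $d$
and $(nW)^d$.
\end{enumerate}
\end{theorem}

Statements 1 and 2 are proved in Section~\ref{sec:time}, and Statements 3 and 4
in Section~\ref{sec:synthesis}.

\subsubsection{Constrained Existence}

The \emph{constrained existence problem} (CE problem) takes a game, a vertex
$v_0$ and a vector $\x\in\N^d$ in binary, and asks whether $\pone$ can ensure
$\x$ from $v_0$.

\begin{theorem}[{\cite{BG}}]\label{thm:ce}
The CE problem is in \textsc{PTime} for $\leqL$. It is \textsc{PSpace}-complete
for $\leqC$, and hardness already holds with $d=2$ and $|F|=1$.
\end{theorem}

The following variant of an example from~\cite{BG} shows the two difficulties
that an optimal strategy has to handle.

\begin{example}\label{ex:running}
At $v_0$, player $\ptwo$ moves to $a$ with weight $(1,0)$ or to $b$ with weight
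$(0,1)$. Both lead, with weight $\zero$, to a vertex $s\in V_1$. From $s$ there
are a self-loop of weight $\zero$ and two edges to target vertices, of weights
$(1,0)$ and $(0,1)$. Then $\Pareto(s)=\{(1,0),(0,1)\}$ and
$\Pareto(v_0)=\{(1,1)\}$. To ensure $(1,1)$ componentwise, $\pone$ must
remember the move of $\ptwo$. He must also make progress: looping at $s$ always
leaves him a sufficient budget, but never reaches the target.
\end{example}

\section{Ensured Values}\label{sec:values}

Section~\ref{sec:fixpoint} treats both orders at once and contains the main
argument. Sections~\ref{sec:time} and~\ref{sec:synthesis} deduce
Theorem~\ref{thm:values} from it.

\subsection{Fixpoint Algorithm}\label{sec:fixpoint}

For $k\in\N$, let $\Ens^k(v)$ be the set of \emph{budgets} $\x\in\Z^d$ for
which $\pone$ has a strategy from $v$ whose consistent plays all reach $F$
within $k$ moves, at a cost $\lesssim\x$. These sets are upward closed in
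$\Z^d$ and grow with $k$. We work in $\Z^d$ because of the lexicographic order:
there the budget $(1,0)$ pays for an edge of weight $(0,5)$, and leaves
$(1,-5)$.

\begin{lemma}\label{lem:rec}
If $v\in F$, then $\Ens^k(v)=\{\x\in\Z^d\mid\zero\lesssim\x\}$ for all $k$. If
$v\notin F$, then $\Ens^0(v)=\emptyset$ and
\[
\x\in\Ens^{k+1}(v)\iff \x-\w(v,u)\in\Ens^k(u)\quad
\begin{cases}
\text{for some }u\in\Succ(v)&\text{if }v\in V_1,\\
\text{for all }u\in\Succ(v)&\text{if }v\in V_2.
\end{cases}
\]
\end{lemma}

\begin{proof}
The first two claims hold by definition. Let $v\notin F$. A strategy from $v$
amounts to a successor and a strategy from that successor if $v\in V_1$, and to
one strategy from each successor if $v\in V_2$. If $\rho$ is a play from a
successor $u$, then $v\rho$ reaches $F$ one move later than $\rho$ and has cost
$\w(v,u)+\Cost(\rho)$. The equivalence follows by (O1).
\end{proof}

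The algorithm evaluates this recurrence for $k=0,\dots,n-1$.

\subsubsection*{Termination and Correctness}

Let $M(v)$ be the set of minimal elements of $\Ens(v)$ other than $\infv$. If
$M(v)$ is nonempty, it is $\{\Val(v)\}$ or $\Pareto(v)$, according to the
order. If it is empty, then $\Ens(v)=\{\infv\}$ by (O2), and every strategy is
optimal from $v$. Put $B=\{0,\dots,(n-1)W\}^d$.

\begin{proposition}\label{prop:horizon}
For every vertex $v$:
\emph{(i)} $\pone$ can ensure $\x\in\Z^d$ from $v$ if and only if
$\x\in\Ens^{n-1}(v)$; and \emph{(ii)} $M(v)\subseteq B$.
\end{proposition}

We prove this by exhibiting a suitable strategy. Define the \emph{rank}
$r(v,\x)$ as the least $k$ such that $\x\in\Ens^k(v)$, or $\infty$ if there is
none.

\begin{lemma}\label{lem:finite}
\emph{(i)} If $\pone$ can ensure $\x\in\Z^d$ from $v$, then $\y\lesssim\x$ for
some $\y\in M(v)$. \emph{(ii)} If $\x\in M(v)$, then $\x\in\N^d$ and $r(v,\x)$
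is finite.
\end{lemma}

\begin{proof}
In both cases some strategy ensures $\x\neq\infv$ from $v$, so all its
consistent plays reach $F$. Its consistent histories, stopped at the first
visit to $F$, form a finitely branching tree with no infinite branch. By
K\"onig's lemma this tree is finite. Let $k$ be its height, and let $\z\in\N^d$
be the least upper bound of the finitely many costs of consistent plays. Then
$\z\lesssim\x$ and $\z\in\Ens^k(v)$. For \emph{(i)}, take a minimal element of
$\Ens(v)$ below $\z$, using (O2). For \emph{(ii)}, minimality gives $\x=\z$.
\end{proof}

A \emph{state} is a pair $(v,\x)$ with $\x\in M(v)$. When $v\notin F$, a
successor $u$ of $v$ is \emph{good} for this state if
\[
r\bigl(u,\x-\w(v,u)\bigr)<r(v,\x).
\]
Since $r(v,\x)$ is finite, Lemma~\ref{lem:rec} shows that some successor is
good if $v\in V_1$, and that all successors are good if $v\in V_2$.

\begin{definition}[Minimal-Budget Strategy]\label{def:strategy}
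For each state $(v,\x)$ with $v\notin F$, fix arbitrarily:
\begin{itemize}
\item a good successor $\nxt(v,\x)$, if $v\in V_1$;
\item for each good successor $u$, a vector $\upd(v,\x,u)\in M(u)$ such that
$\upd(v,\x,u)\lesssim\x-\w(v,u)$. One exists by Lemma~\ref{lem:finite}(i),
because $\x-\w(v,u)$ has finite rank at $u$.
\end{itemize}
Starting from a given state, $\pone$ maintains a current state $(v,\x)$ until
$F$ is reached. If $v\in V_1$, he moves to $\nxt(v,\x)$. Whenever either player
moves to a vertex $u$, which is necessarily good, the state becomes
$(u,\upd(v,\x,u))$. On all other histories his choices are irrelevant.
\end{definition}

\noindent\textbf{Intuition.}
The budget never increases, and two comparable minimal budgets of one vertex
are equal. So nothing can be spent or discarded along a cycle. But as long as
nothing is discarded, the rank drops at every move.

\begin{proposition}\label{prop:key}
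From any state $(v_0,\x_0)$, every play consistent with the minimal-budget
strategy reaches $F$ without repeating a vertex, at a cost $\lesssim\x_0$.
\end{proposition}

\begin{proof}
Let $(v_0,\x_0),(v_1,\x_1),\dots$ be the states along the play, up to and
including the first visit to $F$ if there is one. Write $\w_t=\w(v_t,v_{t+1})$.
By construction and (O1),
\begin{equation}\label{eq:step}
\x_{t+1}\;\lesssim\;\x_t-\w_t\;\lesssim\;\x_t .
\end{equation}
Suppose that $v_i=v_j$ with $i<j$. Then $\x_j\lesssim\x_i$, and both are
minimal in $\Ens(v_i)$, so $\x_j=\x_i$. Hence both inequalities
in~\eqref{eq:step} are equalities for $i\le t<j$. Since $v_{t+1}$ is good, for
these $t$ we get
\[
r(v_{t+1},\x_{t+1})=r(v_{t+1},\x_t-\w_t)<r(v_t,\x_t).
\]
Thus $r(v_j,\x_j)<r(v_i,\x_i)$, which is absurd as the two states are equal.

So no vertex repeats, and the sequence ends at some $v_\ell\in F$. Adding the
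inequalities $\w_t\lesssim\x_t-\x_{t+1}$ for $t<\ell$ shows that the cost is
$\lesssim\x_0-\x_\ell\lesssim\x_0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:horizon}]
\emph{(i)} Suppose that $\pone$ can ensure $\x$, and take $\y\in M(v)$ with
$\y\lesssim\x$. By Proposition~\ref{prop:key}, the minimal-budget strategy from
$(v,\y)$ reaches $F$ within $n-1$ moves at a cost $\lesssim\x$. The converse
holds by definition.

\emph{(ii)} Let $\x\in M(v)$. The plays consistent with the minimal-budget
strategy from $(v,\x)$ reach $F$ within $n-1$ moves, so their costs lie in $B$.
By (O3), so does the least upper bound $\z$ of these costs. The strategy
ensures $\z$, and $\z\lesssim\x$, so $\x=\z$ by minimality.
\end{proof}

\subsection{Time Complexity}\label{sec:time}

\paragraph{Lexicographic Order (Theorem~\ref{thm:values}, Statement 1).}
Put $\m^k(v)=\zero$ for $v\in F$. For $v\notin F$, put $\m^0(v)=\infv$ and
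\[
\m^{k+1}(v)=
\begin{cases}
\min_{u\in\Succ(v)}\bigl(\w(v,u)+\m^k(u)\bigr)&\text{if }v\in V_1,\\[2pt]
\max_{u\in\Succ(v)}\bigl(\w(v,u)+\m^k(u)\bigr)&\text{if }v\in V_2,
\end{cases}
\]
where $\min$ and $\max$ refer to $\leqL$. As this order is total,
Lemma~\ref{lem:rec} gives, by induction on $k$,
\[
\Ens^k(v)=\{\x\in\Z^d\mid\m^k(v)\leqL\x\}.
\]
Proposition~\ref{prop:horizon} then yields $\Val(v)=\m^{n-1}(v)$. Each of the
$n-1$ iterations takes $O(d|E|)$ operations, and all finite coordinates are at
most $(n-1)W$.\qed

\paragraph{Componentwise Order (Theorem~\ref{thm:values}, Statement 2).}
We fill a Boolean table that records whether $\x\in\Ens^k(v)$, for $k<n$,
$v\in V$ and $\x\in B$. If $\x\in B$, then $\x-\w(v,u)$ either lies in $B$ or
has a negative coordinate, and in the latter case it belongs to no $\Ens^k(u)$.
So Lemma~\ref{lem:rec} fills the table with $O(dn|E||B|)$ operations, and
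$|B|\le(nW)^d$.

By Proposition~\ref{prop:horizon} and upward closure, $M(v)$ consists of those
$\x\in B\cap\Ens^{n-1}(v)$ that leave $\Ens^{n-1}(v)$ whenever one coordinate
is decreased by $1$. This takes at most $d+1$ table accesses per pair $(v,\x)$.
Finally, $\Pareto(v)$ is $M(v)$ if this set is nonempty, and $\{\infv\}$
otherwise.\qed

\subsection{Synthesis of Optimal Strategies}\label{sec:synthesis}

\begin{proof}[Proof of Theorem~\ref{thm:values}, Statements 3 and 4]
By Proposition~\ref{prop:key}, the minimal-budget strategy from $(v,\x)$
ensures $\x$, for each $\x\in M(v)$. It stores only its current state, so it is
finite-memory by Proposition~\ref{prop:horizon}(ii).

By Proposition~\ref{prop:horizon}(i), every finite rank is less than $n$. The
ranks needed in Definition~\ref{def:strategy} can therefore be read from the
vectors $\m^k(v)$ or from the Boolean table. We find $\nxt$ and $\upd$ by
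scanning the sets $\Succ(v)$ and $M(u)$, in time polynomial in the size of the
game and of these data. This proves Statement 4.

For $\leqL$, the only possible state at $v$ is $(v,\Val(v))$. So until $F$ is
reached, and whatever the initial state, the strategy coincides with the
positional map $v\mapsto\nxt(v,\Val(v))$. Extending this map arbitrarily to the
rest of $V_1$ proves Statement 3.
\end{proof}

\begin{example}
In Example~\ref{ex:running}, start with the budget $(1,1)$, which is minimal at
$v_0$ for both orders. For $\leqC$, the budget at $s$ is $(0,1)$ or $(1,0)$,
according to the move of $\ptwo$, and $\pone$ takes the edge of that weight.
For $\leqL$, the remainder $(1,0)$ is lowered to $\Val(s)=(0,1)$, so $\pone$
takes the same edge in both cases. The self-loop does not change the rank and
is never good.
\end{example}

\section{Constrained Existence}\label{sec:ce}

We now prove Theorem~\ref{thm:ce}. For $\leqL$, it suffices to compute
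$\Val(v_0)$ by Theorem~\ref{thm:values} and to test whether
$\Val(v_0)\leqL\x$. In the rest of this section the order is $\leqC$.

\paragraph{\textsc{PSpace}-easiness.}
By Proposition~\ref{prop:horizon}(i), we must decide whether
$\x\in\Ens^{n-1}(v_0)$. Evaluate the recurrence of Lemma~\ref{lem:rec} depth
first. There are at most $n$ nested calls. Each stores an index $k$, a vertex,
the successor being examined, and a vector with coordinates between $-nW$ and
$\max_i x_i$. This uses polynomial space.

\paragraph{\textsc{PSpace}-hardness.}
It is \textsc{PSpace}-hard to decide the truth of a closed formula
\[
\Phi=Q_1z_1\cdots Q_pz_p\;(C_1\wedge\dots\wedge C_q),
\]
where each $Q_i$ is $\exists$ or $\forall$, the $z_i$ are Boolean variables,
and each clause $C_j$ is a disjunction of three literals, repetitions
allowed~\cite{Sto}.

Given $\Phi$, consider $N=p+q$ rounds, in each of which one player picks an
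option carrying a number. Decimal digits are counted from the right, and
literals are counted with multiplicity.
\begin{itemize}
\item In round $i\le p$, the value of $z_i$ is picked by $\pone$ if
$Q_i=\exists$, and by $\ptwo$ otherwise. Each of the two options carries the
number whose $j$th digit, for $1\le j\le q$, is the number of literals of $C_j$
that this option makes true.
\item In round $p+j$, player $\pone$ picks $0$, $10^{j-1}$ or
$2\cdot10^{j-1}$.
\end{itemize}
Let $S$ be the sum of the numbers picked, and let $T=33\cdots3$ have $q$
digits. In each position the digits add up to at most $3+2$, so there is no
carry. Hence $S=T$ if and only if, for every $j$, the number of true literals
of $C_j$ and the digit picked in round $p+j$ add up to $3$. After the first $p$
rounds, $\pone$ can achieve this exactly when every clause has a true literal.
So $\pone$ can force $S=T$ if and only if $\Phi$ is true.

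To turn the rounds into a game, take vertices $v_0,\dots,v_N$, where $v_{i-1}$
belongs to the player of round $i$. The vertex $v_N\in V_1$ is the only target
and has a self-loop of weight $\zero$. For each option of round $i$, carrying a
number $a$, add a path from $v_{i-1}$ to $v_i$ through a new vertex of $V_1$,
with weights $(a,T-a)$ and $\zero$. These weights lie in $\N^2$ because
$a\le T$. Every play from $v_0$ then has cost $(S,NT-S)$, and
\[
(S,\,NT-S)\leqC(T,\,NT-T)\iff S=T.
\]
Thus $\pone$ can ensure $(T,NT-T)$ from $v_0$ if and only if $\Phi$ is true.
The game has $d=2$ and $|F|=1$, and it is built in polynomial time.\qed

\end{document}
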